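\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
\Large\textbf{Computing a Gauss--Newton step in subquadratic memory: a tight high-dimensional lower bound for arbitrary access to the equations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A Gauss--Newton step solves a linear system after one pass over its equations, provided the whole Jacobian is stored. Stochastic and matrix-free variants store less, and their complexity estimates depend on the condition number. This paper shows that the dependence cannot be removed. The model admits every algorithm that keeps $o(n^2)$ bits between batches of $o(n)$ equations in $n$ unknowns. The algorithm may choose equations adaptively, read them exactly and reread them at will. Consider $m$ Gaussian equations with a fixed ratio $m/n\in[1/4,4]$, $m\ne n$, and limiting condition number $K$. For fixed small $\epsilon$ and $n\to\infty$, computing the Gauss--Newton step to relative accuracy $\epsilon$ takes $\Omega(mK\ln(1/\epsilon))$ evaluations of equations. Chebyshev iteration attains this order with $O(n\ln n)$ bits. For square systems of condition number at most $4$, reducing the residual by a factor $\epsilon$ takes $\Omega(n\ln(1/\epsilon))$ evaluations, which is also tight. These bounds establish a gap between bounded and unbounded memory for regression on read-only data, as asked by Sharan, Sidford and Valiant. The proofs need the dimension to be exponential in a power of $K\ln(1/\epsilon)$.

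\medskip
\noindent\textbf{Keywords}: systems of equations, Gauss--Newton method, stochastic optimization, least squares, Kaczmarz method, overparameterized model, bounded memory, time--space tradeoff, lower complexity bound
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Many computations reduce to a system of $m$ equations in $n$ unknowns,
\[
F(x)=\mathbf{0}_m,\qquad F:\R^n\to\R^m,
\]
or to minimizing its residual $\|F(x)\|$. The \textit{Gauss--Newton method} replaces $F$ by its linearization at the current point and solves
\begin{equation}\label{eq:step}
\min_{h\in\R^n}\|F(x)+F'(x)h\|.
\end{equation}
Nesterov's regularized version \cite{Nesterov2007} has global guarantees in which the norm of the Jacobian does not appear. The order of its global phase is optimal among methods that move in the span of the observed Jacobian rows \cite{YG2026}. These results count full linearizations, and each of them has $mn$ entries.

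Yudin and Gasnikov \cite{YG2021} study two ways to avoid storing the Jacobian. One is to solve \eqref{eq:step} on a random \textit{batch} of equations. The other is to solve it iteratively with $O(m+n)$ stored numbers. Their stochastic rates depend on the Jacobian norm, either directly or through the constants in the assumptions. In the overparameterized case their estimate is best when the Gauss--Newton step degenerates into a stochastic gradient step \cite[Section 6]{YG2021}. It is natural to ask whether a better damping rule, a better choice of batches or a compact model of the Jacobian could restore independence of the condition number.

The usual lower bounds do not decide this. Bounds for matrix--vector products \cite{Nemirovsky1992,DEM2026} do not cover methods that inspect single equations. Oracle bounds for finite sums \cite{WS2016} cannot exceed $m$ for linear equations, because $m$ evaluations reveal the whole problem. Any further obstruction has to come from memory. Known memory bounds for regression assume that each equation is seen only once \cite{SSV2019,OpenAI2026,DKS2019}, whereas a method that samples from a finite system sees each equation many times. Sharan, Sidford and Valiant \cite[Section 1.1]{SSV2019} asked for the tradeoff when $O(n)$ examples lie in read-only storage and every download is charged. They noted that any nontrivial gap between bounded and unbounded memory would be of interest.

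This paper determines the order of the complexity in that model, for fixed condition number and accuracy, subquadratic memory and growing dimension. The hard systems are linear, so they belong to every class defined by a Lipschitz condition on the Jacobian.

\subsection{Contents of the paper}

Section \ref{sec:results} summarizes the results. Section \ref{sec:model} defines the class of methods and the random systems. Section \ref{sec:analysis} states the lower bounds, and Section \ref{sec:upper} shows that they are attained. Section \ref{sec:comparison} compares them with earlier bounds and lists their limitations. All proofs are in the appendix.

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced operator norm. For a matrix $A$, its pseudoinverse is $A^+$, and $A_B$ consists of the rows with indices in $B$. The orthogonal projectors onto a subspace $V$ and onto its complement are $P_V$ and $P_V^\perp$. For a vector $v$ we abbreviate $V+\Span\{v\}$ to $V+v$, and we write $\overline{1,m}=\{1,\dots,m\}$. The letter $C$ stands for large absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless some parameters are said to be fixed.

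\section{Main results}\label{sec:results}

Table \ref{tab:results} lists the number of evaluations of single equations that are necessary and sufficient with $o(n^2)$ bits of memory and batches of size $o(n)$. Here $K$ is the condition number of the Jacobian in the limit, and $x^*$ is the result of one exact Gauss--Newton step from the origin. The parameters $K$ and $\epsilon$ are fixed, $\epsilon$ is small and $n\to\infty$. With $O(n^2\ln n)$ bits, $m$ evaluations suffice in every row of the table.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|l|l|c}
Theorems & System & Accuracy condition & Evaluations\\ \hline
\ref{th:step}, \ref{th:upper} & Gaussian, $n/4\le m\le4n$, $m\ne n$ & $\|\hat x-x^*\|\le\epsilon\|x^*\|$ & $\Theta(mK\ln\frac1\epsilon)$\\ \hline
\ref{th:square}, \ref{th:upper} & square, condition number $\le4$ & $\|F(\hat x)\|\le\epsilon\|F(0)\|$ & $\Theta(n\ln\frac1\epsilon)$\\ \hline
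\ref{th:residual}, \ref{th:upper} & Gaussian, $m<n$, $K\ge200$ & $\|F(\hat x)\|\le\epsilon\|F(0)\|$, & $\Theta(mK\ln\frac1\epsilon)$\\
 & & $\|\hat x\|\le1/\epsilon$, \ $\epsilon\le(20K)^{-2}$ &
\end{tabular}
\caption{Complexity under subquadratic memory}\label{tab:results}
\end{table}

All three lower bounds follow from Theorem \ref{th:cone}. It shows that a method with small memory advances by only a bounded number of Krylov vectors per pass, whatever it stores and whichever equations it reads.

\section{Stochastic methods with bounded memory}\label{sec:model}

\subsection{Scheme of the optimization process}

For an affine equation, the value and the gradient at one point determine all coefficients. We therefore let an \textit{evaluation} of an equation return its exact coefficients.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Scheme 1. General method with $S$ bits of memory and batch size $b\ge1$}

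\smallskip
\textbf{Input:} a number of steps, a random seed independent of the system, and a fixed initial state in $\{0,1\}^S$.

\textbf{At each step:}
\begin{itemize}\itemsep=0pt
\item[1.] choose a batch of at most $b$ equations as a function of the state;
\item[2.] evaluate these equations;
\item[3.] compute a new state in $\{0,1\}^S$ from the old state and the answers.
\end{itemize}
\textbf{Output:} a point $\hat x$ computed from the last state.
}}
\end{center}

All functions in the scheme are arbitrary measurable maps, and they may depend on the step number and on the seed. Time and workspace inside a step are unlimited. The number of evaluations is $b$ times the number of steps. For $b=1$ the scheme has fully adaptive random access to the equations. We call a method \textit{$\delta$-small} if
\[
S\le\delta n^2,\qquad b\le\delta n .
\]
In particular, $n\ge1/\delta$.

Scheme 1 includes the one-batch and two-batch methods of \cite{YG2021} with any damping and line search, once the iterate is stored to finite precision. Under the same convention it includes momentum, variance reduction, importance sampling, limited-memory quasi-Newton updates and low-rank preconditioners. It also includes matrix-free inner solvers, since a product with the Jacobian or its transpose costs one pass.

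\subsection{Assumptions used}

Throughout, $A$ is an $m\times p$ matrix with independent $N(0,1/p)$ entries, and $u_0$ is the first coordinate vector of $\R^p$. We use two random systems.

\begin{assumption}[Rectangular system]\label{as:rect}
Let $n/4\le m\le4n$, $m\ne n$ and $p=n+1$. Write $A=[\,a\mid J\,]$ with $a\in\R^m$, and let $F(x)=a+Jx$. Put
\[
x^*=-J^+a,\qquad q=\sqrt{\frac{\min\{m,n\}}{\max\{m,n\}}},\qquad K=\frac{1+q}{1-q}\ge3 .
\]
\end{assumption}

For a fixed ratio $m/n$, the condition number of $J$ tends to $K$. If $m>n$, then $x^*$ is the least-squares estimate. If $m<n$, then the system is consistent, it satisfies the Polyak--\L{}ojasiewicz condition $JJ^T\succ0$, and $x^*$ is its solution of least norm.

\begin{assumption}[Square system]\label{as:square}
Let $m=p=n$ and $F(x)=x-\frac14Ax-u_0$.
\end{assumption}

With probability tending to one, $\|A\|\le2.1$. The square system then has a unique solution and condition number at most $4$.

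Each system has an orthonormal \textit{Krylov basis} $u_0,u_1,\dots$ Put $U_j=\Span\{u_0,\dots,u_{j-1}\}$. The vector $u_{j+1}$ is obtained by normalizing
\begin{equation}\label{eq:krylov}
P_{U_{j+1}}^\perp A^TAu_j\quad\text{under Assumption \ref{as:rect}},\qquad
P_{U_{j+1}}^\perp Au_j\quad\text{under Assumption \ref{as:square}}.
\end{equation}

\section{Complexity analysis}\label{sec:analysis}

\subsection{Progress along the Krylov basis}

The first statement says that a late Krylov vector is almost orthogonal to the output. This remains true after all earlier Krylov vectors are added to the output for free.

\begin{theorem}\label{th:cone}
Let Assumption \ref{as:rect} or \ref{as:square} hold. Let $1\le w\le k$ be integers, $0<\eta\le1/10$ and $\delta=\exp(-Ck^3/\eta^2)$. Suppose that a $\delta$-small method makes at most $wm/4$ evaluations, and that $\hat z\in\R^p$ is computed from its last state. Then the quantities $\Delta_j=\|P_{U_j+\hat z}\,u_j\|^2$ satisfy
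\[
\E\Delta_j\le2^w(3/4)^j+Cj\eta,\qquad 0\le j\le k .
\]
\end{theorem}

The difficulty is that rereading destroys independence. Given the memory states, the rows of $A$ are coupled, and the states may hold arbitrary nonlinear encodings of them.

The proof cuts the computation into short blocks and sorts the rows into classes according to the blocks that read them. Given all other rows, one class is constrained only by its own few blocks. Those blocks together see a small part of the matrix, so they know little about $u_j$. Hence the class acts on $u_j$ almost like a fresh Gaussian matrix. Its contribution is nearly orthogonal to that of every class with which it shares no block. At any time, half of the rows have not been read recently, so their constraints date from a time when still less was known about $u_j$. This delay produces the factor $2^w(3/4)^j$.

\subsection{Accuracy of the Gauss--Newton step}

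The coordinates of $(1,x^*)$ in the Krylov basis are close to $(-q)^j$. Relative accuracy $\epsilon$ therefore needs of order $K\ln(1/\epsilon)$ of them.

\begin{theorem}\label{th:step}
Let Assumption \ref{as:rect} hold. Let $0<\epsilon\le1/10$, $N=K\ln(1/\epsilon)\ge C$ and $\delta=\exp(-CN^7)$. Every $\delta$-small method that makes at most $mN/100$ evaluations satisfies
\[
\Prob\big(\|\hat x-x^*\|\le\epsilon\|x^*\|\big)\le\frac1{10}.
\]
\end{theorem}

The probability is taken over the system and the seed, so the bound holds on average and hence in the worst case. Thus no stochastic Gauss--Newton method with $o(n^2)$ bits and batches of size $o(n)$ can reach $x^*$ in a number of passes independent of the condition number.

\subsection{Accuracy in the residual}

The next statement concerns exact, consistent and well-conditioned data with a unique solution.

\begin{theorem}\label{th:square}
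Let Assumption \ref{as:square} hold. Let $0<\epsilon\le1/C$ and $\delta=\exp(-C\ln^5(1/\epsilon))$. Every $\delta$-small method that makes at most $n\ln(1/\epsilon)/40$ evaluations satisfies
\[
\Prob\big(\|F(\hat x)\|\le\epsilon\|F(0)\|\big)\le\frac1{10}.
\]
\end{theorem}

\begin{corollary}\label{cor:superlinear}
Fix $\gamma\in(0,1)$ and let Assumption \ref{as:square} hold. A method with $S\le n^{2-\gamma}$ and $b\le n^{1-\gamma}$ that achieves $\|F(\hat x)\|\le1/n$ with probability at least $1/2$ makes $\Omega(n(\ln n)^{1/5})$ evaluations as $n\to\infty$.
\end{corollary}

In the overparameterized case a method might try to find a solution other than $x^*$. This does not help, at least among points of moderate norm. For comparison with the bound below, $\|x^*\|$ is of order $\sqrt K$.

\begin{theorem}\label{th:residual}
Let Assumption \ref{as:rect} hold with $m<n$ and $K\ge200$. Let $0<\epsilon\le(20K)^{-2}$ and $\delta=\exp(-C\epsilon^{-13})$. Every $\delta$-small method that makes at most $mK\ln(1/\epsilon)/100$ evaluations satisfies
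\[
\Prob\big(\|F(\hat x)\|\le\epsilon\|F(0)\|\ \text{ and }\ \|\hat x\|\le1/\epsilon\big)\le\frac1{10}.
\]
\end{theorem}

\section{Implementation that attains the bound}\label{sec:upper}

The vector $F'(x)^TF(x)=\sum_iF_i(x)\nabla F_i(x)$ can be accumulated in one cyclic pass. The classical Chebyshev iteration therefore fits Scheme 1.

\begin{theorem}\label{th:upper}
Let Assumption \ref{as:rect} hold, or let Assumption \ref{as:square} hold and put $K=3$. Let $0<\epsilon\le1/10$ and $N=K\ln(1/\epsilon)$. There is a deterministic method with $b=1$, $S=O(n(N+\ln n))$ and $O(mN)$ evaluations with the following property. For fixed $K$ and $\epsilon$, it meets the accuracy conditions of Theorems \ref{th:step}--\ref{th:residual}, in their respective settings, with probability tending to one as $n\to\infty$.
\end{theorem}

In this regime, adaptive selection of equations and the increase of memory from $O(n\ln n)$ to $o(n^2)$ bits together save at most an absolute constant factor. The same order of evaluations, up to a possible logarithm of $K$, is attained on consistent systems by the accelerated randomized Kaczmarz method \cite{LW2016}.

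\section{The result among known lower bounds}\label{sec:comparison}

For a stream of fresh isotropic Gaussian equations, Sharan, Sidford and Valiant \cite{SSV2019} proved that $n^2/4$ bits of memory force $\Omega(n\ln\ln(1/\epsilon))$ samples when $\epsilon$ is very small. For exact measurements this was improved to $\Omega(n\ln(1/\epsilon))$ in \cite{OpenAI2026}. Dagan, Kur and Shamir \cite{DKS2019} proved that one pass over an ill-conditioned system requires quadratic memory. In these results the method cannot return to an equation of its choice.

The order $K\ln(1/\epsilon)$ is known for matrix--vector products. It is classical for deterministic methods \cite{Nemirovsky1992} and was proved for randomized methods in \cite{DEM2026,Shamir2026}. Arjevani and Shamir \cite{AS2016} obtain finite-sum bounds for iterations of a prescribed linear form. Scheme 1 prescribes no form of iteration. Memory--query tradeoffs in convex optimization \cite{MSSV2022,MNS2026} allow adaptive queries, but they use nonsmooth functions.

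Several ingredients of the proof come from other areas. Sorting variables by the time intervals in which they are read is a standard device for branching programs \cite{BRS1993,BSSV2003}. The resulting constraints are cylinder intersections in the sense of \cite{BNS1992}. The averaging in Lemma \ref{lm:replica} is a form of the pinning argument \cite{Montanari2008,RT2012}. Adaptive selection is handled by bounding the unpredictable part of a vector from below and comparing it with the total norm. This is in the spirit of the anti-concentration argument for Gap Hamming \cite{CR2012}. The bidiagonal model of a Gaussian matrix is classical \cite{Silverstein1985}.

The results have the following limitations. The constant $\delta$ is extremely small, so the theorems describe the high-dimensional limit and give no numerical estimates for practical sizes. They do not cover condition numbers that grow as a power of $n$. The factor $K$ is proved for rectangular systems, while for square systems only the dependence on $\epsilon$ is proved. Theorem \ref{th:residual} restricts the norm of the output. Finally, the unit of access is a whole equation, and methods that are charged for single entries are not considered.

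\section*{Appendix}

\subsection*{Auxiliary statements}

We use two standard facts. First, let $X$ be a $d\times d'$ matrix with independent $N(0,1/p)$ entries. With probability at least $1-2e^{-t^2/2}$, all its $\min\{d,d'\}$ singular values lie in
\begin{equation}\label{eq:sv}
\Big[\big(|\sqrt{d}-\sqrt{d'}|-t\big)/\sqrt p,\ \big(\sqrt d+\sqrt{d'}+t\big)/\sqrt p\Big]
\end{equation}
(see \cite{DS2001}). Second, let $X$ be a $d\times d'$ standard Gaussian matrix with $d\le d'$, and let $e$ be an independent unit vector. Then $1/(e^T(XX^T)^{-1}e)$ has the law $\chi^2_{d'-d+1}$ (see \cite{Muirhead1982}).

The first lemma says that every small set of rows is almost orthonormal.

\begin{lemma}\label{lm:rip}
Let $m\le4p$ and $1/m\le\rho\le1/4$. With probability at least $1-2e^{-\rho m}$, every set $B$ with $|B|\le\rho m$ satisfies $\|A_BA_B^T-I\|\le C\rho^{1/3}$.
\end{lemma}
\begin{proof}
It suffices to consider the sets of size $\lfloor\rho m\rfloor$, of which there are at most $(e/\rho)^{\rho m}$. Apply \eqref{eq:sv} to each of them with $t^2=2\rho m(1+\ln(e/\rho))$.
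\end{proof}

Let $\mu$ denote the law of a $d\times p$ matrix with independent $N(0,1/p)$ entries. A \textit{probe} of a $d\times p$ matrix $X$ at $v\in\R^p$ returns $(Xv,X^TXv)$. A \textit{strategy} chooses each probe as a function of the earlier answers. Suppose that the earlier probes span $V$ and the current probe is $v$. Put
\begin{equation}\label{eq:innov}
\tilde v=P_V^\perp v,\qquad g=P_{XV}^\perp X\frac{\tilde v}{\|\tilde v\|},\qquad g'=P_{V+v}^\perp X^T\frac g{\|g\|},
\end{equation}
with $g=0$ if $\tilde v=0$, and $g'=0$ if $g=0$. The next lemma identifies $g$ and $g'$ as the new information in the answer.

\begin{lemma}\label{lm:probe}
The earlier answers determine $XP_V$ and $P_{XV}X$. The vector $y=P_{XV}^\perp Xv$ satisfies
\begin{equation}\label{eq:split}
y=\|\tilde v\|\,g,\qquad X^Ty=\|g\|^2\tilde v+\|y\|\,g' .
\end{equation}
Suppose that $X\sim\mu$. Given the earlier answers, $g\sim N(0,P_{XV}^\perp/p)$ if $\tilde v\ne0$. Given the earlier answers and $g$, we have $g'\sim N(0,P_{V+v}^\perp/p)$ if $g\ne0$.
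\end{lemma}
\begin{proof}
The answers give $X$ on $V$ and $X^T$ on $XV$, which is the first claim. Since $XP_Vv\in XV$, we have $y=\|\tilde v\|g$. The vector $X^Tg$ is orthogonal to $V$, and its component along $\tilde v/\|\tilde v\|$ equals $\|g\|^2$. This proves \eqref{eq:split}. It also shows that, given the earlier answers, the new answer is equivalent to the pair $(g,g')$.

Assume by induction that, given the earlier answers, the block $P_{XV}^\perp XP_V^\perp$ has independent $N(0,1/p)$ entries in orthonormal bases of the two complements. The vector $g$ is one column of this block. Given $g$, the vector $g'$ is the row in the direction $g$ of the remaining columns. By rotation invariance these vectors have the stated laws, and the rest of the block is again Gaussian and independent of them.
\end{proof}

\begin{lemma}\label{lm:krylov}
Let $n\ge C^k$. The following holds with probability at least $1-Ck^2/\sqrt n$, for all $j\le k$.

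Under Assumption \ref{as:square}, $\|Au_j-u_{j+1}\|\le n^{-1/4}$.

Under Assumption \ref{as:rect}, $P_{U_{j+1}}^\perp A^TAu_j=\kappa_ju_{j+1}$ with $|\kappa_j^2-m/p|\le Cn^{-1/4}$. If also $K\le k$, then the coordinates $\xi_j=\langle z^*,u_j\rangle$ of $z^*=(1,x^*)$ satisfy
\[
|\xi_j-(-q)^j|\le C^{j}n^{-1/4},\qquad \Big|\|x^*\|^2-\frac{q^2}{1-q^2}\Big|\le CK^2n^{-1/4}.
\]
\end{lemma}
\begin{proof}
In the square case, $Au_j\sim N(0,I/n)$ given $Au_0,\dots,Au_{j-1}$. Hence $\E\|Au_j-u_{j+1}\|^2\le C(j+1)/n$, and Markov's inequality applies.

In the rectangular case, probe $A$ at $u_0,u_1,\dots$ At the probe $u_j$ put $\alpha_j=\|g\|$, $v_j=g/\alpha_j$ and $\beta_j=\|g'\|$. By induction on $j$, the definitions \eqref{eq:krylov} and \eqref{eq:innov} give the Golub--Kahan relations
\[
Au_j=\alpha_jv_j+\beta_{j-1}v_{j-1},\qquad A^Tv_j=\alpha_ju_j+\beta_ju_{j+1},\qquad\beta_{-1}=0 .
\]
So $\kappa_j=\alpha_j\beta_j$. By Lemma \ref{lm:probe}, $p\alpha_j^2\sim\chi^2_{m-j}$ and $p\beta_j^2\sim\chi^2_{p-j-1}$.

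For $m<n$ we have $\|x^*\|^2=a^T(JJ^T)^{-1}a$. For $m>n$ we have $x^*\sim N(0,(J^TJ)^{-1}/p)$ given $J$, and $p\|F(x^*)\|^2\sim\chi^2_{m-n}$. In both cases $\|x^*\|^2$ is distributed as a ratio $\chi^2_{\min\{m,n\}}/\chi^2_{|m-n|+1}$. By Chebyshev's inequality, we may assume that all these chi-square variables are within $n^{3/4}$ of their means. This gives the claims on $\kappa_j$ and $\|x^*\|$.

Put $\varphi_j=\langle Az^*,v_j\rangle=\alpha_j\xi_j+\beta_j\xi_{j+1}$, and note that $\xi_0=1$. If $m<n$, then $\varphi_j=0$. Up to $O(n^{-1/4})$ we have $\alpha_j=q$ and $\beta_j=1$, and with these values the recursion gives $\xi_j=(-q)^j$.

If $m>n$, the normal equations give $A^TAz^*=\|F(x^*)\|^2u_0$. Hence $\alpha_0\varphi_0=\|F(x^*)\|^2$, and $\alpha_j\varphi_j+\beta_{j-1}\varphi_{j-1}=0$ for $j\ge1$. Up to $O(n^{-1/4})$ we have $\alpha_j=1/q$, $\beta_j=1$ and $\|F(x^*)\|^2=q^{-2}-1$. With these values $\varphi_j=(q^{-1}-q)(-q)^j$ and $\xi_j=(-q)^j$.

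In both cases each step of the recursions multiplies the error by at most a constant.
\end{proof}

The following lemma treats a Gaussian matrix conditioned on an arbitrary event of moderate probability. After a few preliminary probes, the matrix answers a later strategy almost as an unconditioned one would. The preliminary probes are chosen without knowing that strategy.

\begin{lemma}\label{lm:replica}
Let $Z$ be a random element and $\mathcal N$ a function of $Z$. Let $X$ be a random $d\times p$ matrix whose conditional law given $Z$ is $\mu(\cdot\mid\mathcal C)$, where $d\le4p$ and the set $\mathcal C$ are determined by $\mathcal N$. Suppose that
\[
\E\ln\frac1{\mu(\mathcal C)}\le h,\qquad h\ge1,\qquad\iota=\frac{3k\sqrt h}p\le1 .
\]
Let each value of $Z$ specify a strategy with a fixed number of probes, at most $k$.

Then there is a preliminary strategy with at most $\iota p$ probes, specified by $\mathcal N$ and an independent seed $\omega$, with the following property. Run it, and then run the strategy of $Z$. Define $\tilde v,g,g'$ by \eqref{eq:innov} for the last probe, where $V$ is spanned by all earlier probes of both strategies. Let $\mathcal G$ be generated by $Z$, $\omega$ and all earlier answers. Then:
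\begin{itemize}
\item[(i)] $\E\big[\,|\|g\|^2-d/p|\,;\,\tilde v\ne0\big]+\E\big[\,|\|g'\|^2-1|\,;\,g\ne0\big]\le C\sqrt\iota$.
\item[(ii)] For every list of at most $e^{\lambda p}$ subspaces $W$ that are $\mathcal G$-measurable and have dimension at most $\lambda p$, we have $\E\max_W\|P_Wg'\|^2\le C(\lambda+\iota)$. The same holds for $g$ with subspaces of $\R^d$.
\end{itemize}
If $\mathcal C$ is the whole space, the preliminary strategy can be empty.
\end{lemma}
\begin{proof}
Let $\Lambda=\lceil\sqrt h\rceil$. Use $\omega$ to draw independent copies $Z_1,\dots,Z_\Lambda$ from the conditional law of $Z$ given $\mathcal N$, and run their strategies on $X$ one after another.

Given $\mathcal N$ and the copies, the law of $X$ has Kullback--Leibler divergence $\ln(1/\mu(\mathcal C))$ from $\mu$. By data processing and the chain rule, the expected conditional divergences of the successive answers sum to at most $h$. So for some fixed index $t$, the last answer of the strategy of $Z_t$ has expected conditional divergence at most $h/\Lambda\le\iota p$.

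Let the preliminary strategy consist of the strategies of $Z_1,\dots,Z_{t-1}$. The variables $X$ and $Z$ are conditionally independent given $\mathcal N$, so replacing $Z_t$ by $Z$ does not change the joint law. Let $\nu$ be the conditional law of $(g,g')$ given $\mathcal G$, and let $\nu_0$ be the Gaussian law described in Lemma \ref{lm:probe}. We have shown that $\E\,\mathrm{KL}(\nu\|\nu_0)\le\iota p$. The total number of probes is at most $k\Lambda\le\iota p$. If $\mathcal C$ is the whole space, then $\nu=\nu_0$ without preliminary probes.

Now use the inequality $\E_\nu\psi\le\mathrm{KL}(\nu\|\nu_0)+\ln\E_{\nu_0}e^\psi$. For (ii), take $\psi=\frac p4\max_W\|P_Wg'\|^2$, or the same expression with $g$. Then $\E_{\nu_0}e^\psi\le e^{\lambda p}2^{\lambda p/2}$.

For (i), note that under $\nu_0$ the variables $p\|g\|^2$ and $p\|g'\|^2$ are chi-square on the indicated events. Their degrees of freedom $\ell$ differ from $d$ and $p$, respectively, by at most $\iota p$. Take $\psi=\tau|\chi^2_\ell-\ell|$ with $\tau=\sqrt\iota/4$, and use $\E e^{\tau|\chi^2_\ell-\ell|}\le2e^{2\tau^2\ell}$.
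\end{proof}

\paragraph{Blocks, windows and observers.}
Fix $k$, $\eta$ and a $\delta$-small method as in Theorem \ref{th:cone}. Fix its seed, so that the method is deterministic. Put $D=\lceil k/\eta\rceil$ and $\rho=2^{-C_0D}$. The absolute integer $C_0$ is so large that $(D+1)\rho\le\eta^2$ and the bound in Lemma \ref{lm:rip} is at most $2^{-D}\eta$. Define
\[
R=\frac k{2\rho},\qquad\Gamma=(R+1)^D,\qquad L_j=\frac2\rho\Big\lceil\frac\Gamma{\eta^3}\Big\rceil^j,\qquad Q=\Gamma L_k,\qquad h=R(m+S)+1,
\]
and let $\iota=3k\sqrt h/p$. Then $\ln Q\le CkD^2$ and $\iota\le8k\sqrt{R\delta}$. So the constant in the definition of $\delta$ can be chosen to ensure that
\begin{equation}\label{eq:small}
\iota\le(\eta/Q)^6,\qquad n\ge(Q/\eta)^6,\qquad b\le\rho m/2 .
\end{equation}

A \textit{block} consists of $\lfloor\rho m/b\rfloor$ consecutive steps, and a \textit{window} consists of $1/(2\rho)$ consecutive blocks. A block reads at most $\rho m$ rows, and a window reads at most $m/2$ rows. A method with at most $wm/4$ evaluations finishes within $w$ windows. We pad it with idle steps to $k$ windows, that is, to $R$ blocks.

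Let $B_s$ be the set of rows read in block $s$. For a set $\pi$ of blocks put $B_\pi=\bigcup_{s\in\pi}B_s$. The \textit{transcript} $\Theta_w$ lists the set $B_s$ and the final state of each block $s$ in the first $w$ windows. It takes at most $2^{R(m+S)}$ values.

An \textit{observer of level $(j,w)$} consists of:
\begin{itemize}\itemsep=0pt
\item a hint $Y$, which is an arbitrary function of $A$ with at most $\exp(10p/L_j)$ values;
\item a set $\pi$ of at most $D$ blocks in the first $w$ windows, determined by $(\Theta_w,Y)$;
\item a subspace $W\subset\R^p$ of dimension at most $10p/L_j$, determined by $(\Theta_w,Y,A_{B_\pi})$.
\end{itemize}
Let $e_j(w)$ be the supremum of $\E\|P_{W+U_j}u_j\|^2$ over these observers, and put $e_j(-1)=0$. Giving the observer an independent random seed does not change the supremum. The next lemma is the main step of the paper.

\begin{lemma}\label{lm:recursion}
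For $0\le j<k$ and $0\le w\le k$,
\[
e_{j+1}(w)\le\tfrac12e_j(w)+\tfrac12e_j(w-1)+C\eta .
\]
\end{lemma}
\begin{proof}
Fix an observer $(Y,\pi,W)$ of level $(j+1,w)$, and put $W'=W+U_{j+1}$.

\textit{Step 1: classes of rows.}
Fix a partition of $\overline{1,m}$ into $L_j$ groups, each of size at most $2m/L_j\le\rho m$. A \textit{label} $c=(\pi_c,G_c)$ consists of a set $\pi_c$ of at most $D$ blocks in the first $w$ windows and a group $G_c$. There are at most $\Gamma L_j\le Q$ labels. The \textit{class} $E_c$ is the set of rows of $G_c$ that are read, during the first $w$ windows, in exactly the blocks of $\pi_c$. The classes are disjoint and are determined by $\Theta_w$. A row outside all classes is read in more than $D$ blocks, so there are at most $R\rho m/D\le\eta m$ such rows.

For each label $c$ put
\[
X=A_{E_c},\qquad Z=\big(\Theta_w,\,A_{\overline{1,m}\setminus E_c}\big),\qquad\mathcal N=\big(E_c,\,\Theta_{w(c)},\,A_{B_{\pi_c}\setminus E_c}\big).
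\]
Here $w(c)$ is the window that contains the last block of $\pi_c$, and $w(c)=0$ if $\pi_c$ is empty.

For a fixed transcript $\theta$, the event $\{\Theta_w=\theta\}$ is an intersection of conditions, one for each block. The condition of block $s$ involves only $A_{B_s}$, because changing rows that a block does not read does not change its run. Only the blocks in $\pi_c$ read rows of $E_c$. So the conditional law of $X$ given $Z$ is $\mu(\cdot\mid\mathcal C)$, where $\mathcal C$ is determined by $\mathcal N$. By Fubini's theorem,
\[
\Prob\big(\Theta_w=\theta,\ \mu(\mathcal C)\le e^{-t}\big)\le e^{-t}.
\]
Summing over $\theta$ and integrating over $t$ gives $\E\ln(1/\mu(\mathcal C))\le h$.

Given $Z$, the products $Au_i$ and $A^TAu_i$ are determined by the probe of $X$ at $u_i$. So $Z$ specifies a strategy that probes $u_0,\dots,u_j$. Apply Lemma \ref{lm:replica} to it, with independent seeds for different labels. Let $V_c$ be the span of the preliminary probes, with $V_c=\{0\}$ if $\pi_c$ is empty. Then
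\begin{equation}\label{eq:local}
\dim V_c\le\iota p,\quad\text{and $V_c$ is determined by }\big(E_c,\,\Theta_{w(c)},\,A_{B_{\pi_c}}\big)\text{ and the seeds.}
\end{equation}
Let $g_c$, $g'_c$ and $\mathcal G_c$ be as in that lemma. We include all seeds in $\mathcal G_c$, which changes no conditional law. The vectors $u_0,\dots,u_j$ and the rows outside $E_c$ are $\mathcal G_c$-measurable. Put
\[
\tilde u_c=P_{V_c+U_j}^\perp u_j,\qquad y_c=\|\tilde u_c\|g_c,\qquad o_c=\|g_c\|^2\tilde u_c,\qquad f_c=\|y_c\|g'_c .
\]
We regard $g_c$ and $y_c$ as vectors in $\R^m$ supported on $E_c$. By \eqref{eq:split},
\begin{equation}\label{eq:parts}
A^Ty_c=o_c+f_c,\qquad f_c\perp o_c,\qquad f_c\perp U_{j+1}.
\end{equation}
Let $y=\sum_cy_c$ and $f=\sum_cf_c$. By Lemma \ref{lm:probe}, $y$ is the image of $Au_j$ under a block-diagonal orthogonal projector.

Write $c\sim c'$ if $\pi_c\cap\pi_{c'}\ne\emptyset$ or $G_c=G_{c'}$. Call a label $c$ \textit{hidden} if $\pi_c\cap\pi=\emptyset$. We need three measurability facts.
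\begin{itemize}\itemsep=0pt
\item If $c'\not\sim c$, then $E_c$ is disjoint from $B_{\pi_{c'}}\cup E_{c'}$. By \eqref{eq:local}, $f_{c'}$ is $\mathcal G_c$-measurable.
\item The vector $z_c=A^T(Au_j-y_c)$ is $\mathcal G_c$-measurable. Indeed, with $V=V_c+U_j$, the rows of $E_c$ contribute $X^TP_{XV}Xu_j$ to it, and $P_{XV}X$ is known by Lemma \ref{lm:probe}.
\item Whenever $c$ is hidden, $E_c$ is disjoint from $B_\pi$. Then $W'$ belongs to a $\mathcal G_c$-measurable list of subspaces indexed by the possible hints. The same is true of the coordinate projection $W'_c$ of $W'$ onto $E_c$ in the square case. These lists satisfy Lemma \ref{lm:replica}(ii) with $\lambda=11/L_{j+1}$.
\end{itemize}

\textit{Step 2: a good event.}
Put $\zeta=\eta^2/Q^2$. With probability at least $1-C\eta$, all of the following hold.
\begin{itemize}\itemsep=0pt
\item[(a)] $\|A\|\le4$, and $\|A_BA_B^T-I\|\le2^{-D}\eta$ whenever $|B|\le\rho m$. Also $|\kappa_j^2-m/p|\le\eta$ in the rectangular case, and $\|Au_j-u_{j+1}\|\le\eta$ in the square case.
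\item[(b)] For every $c$, $\big|\|g_c\|^2-|E_c|/p\big|\le\zeta$ if $\tilde u_c\ne0$, and $\big|\|g'_c\|^2-1\big|\le\zeta$ if $g_c\ne0$.
\item[(c)] For every $c$ and every $c'\not\sim c$, $|\langle g'_c,z_c\rangle|\le\zeta\|z_c\|$ and $|\langle g'_c,f_{c'}\rangle|\le\zeta\|f_{c'}\|$.
\item[(d)] The sum of $\|P_{W'}g'_c\|^2$ over hidden labels is at most $\eta^2$. In the square case, so is the sum of $\|P_{W'_c}g_c\|^2$.
\end{itemize}
Item (a) follows from \eqref{eq:sv} and Lemmas \ref{lm:rip} and \ref{lm:krylov}. By Lemma \ref{lm:replica} and Markov's inequality, (b) and (c) fail with probability at most $CQ\sqrt\iota/\zeta+CQ^2\iota/\zeta^2$, which is at most $C\eta$ by \eqref{eq:small}. Each sum in (d) has expectation at most $C\Gamma L_j(1/L_{j+1}+\iota)\le C\eta^3$.

Work on this event until Step 5. Define
\[
\Phi=\sum_c\frac{|E_c|}m\,\|P_{V_c+U_j}u_j\|^2\in[0,1].
\]
We will show that
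\begin{equation}\label{eq:pointwise}
\|P_{W'}u_{j+1}\|^2\le\Phi+C\eta .
\end{equation}
By (b) and the bound on the number of rows outside the classes,
\begin{equation}\label{eq:ynorm}
\|y\|^2=\frac mp(1-\Phi)+O(\eta),\qquad\sum_c\|o_c\|\le5 .
\end{equation}
If a family $\mathcal S$ of labels has at most $\eta^2m$ rows in its classes, then (b) gives $\sum_{c\in\mathcal S}\|g_c\|^2\le5\eta^2$. Together with \eqref{eq:parts}, this yields
\begin{equation}\label{eq:few}
\Big\|\sum_{c\in\mathcal S}y_c\Big\|+\Big\|\sum_{c\in\mathcal S}A^Ty_c\Big\|+\Big\|\sum_{c\in\mathcal S}f_c\Big\|\le C\eta .
\end{equation}
Since $(D+1)\rho\le\eta^2$, this applies to the family of labels that are not hidden. It also applies to $\{c':c'\sim c\}$ for every $c$.

\textit{Step 3: the square case.}
The projection of $W'$ onto the coordinates of the hidden classes lies in the direct sum of the subspaces $W'_c$. So (d) and \eqref{eq:few} give $\|P_{W'}y\|\le C\eta$. Since $y$ is an orthogonal projection of $Au_j$,
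\[
\|Au_j-y\|^2=\|Au_j\|^2-\|y\|^2=\Phi+O(\eta).
\]
Together with $\|Au_j-u_{j+1}\|\le\eta$, this proves \eqref{eq:pointwise}.

\textit{Step 4: the rectangular case.}
We compare $f$ with $\kappa_ju_{j+1}$. By \eqref{eq:parts}, (b) and (c),
\begin{equation}\label{eq:corr}
\kappa_j\langle u_{j+1},f\rangle=\sum_c\langle A^TAu_j,f_c\rangle=\sum_c\big(\|f_c\|^2+\langle z_c,f_c\rangle\big)=\|y\|^2+O(\eta).
\end{equation}
Next we compute $\|f\|^2$. By (c), the pairs with $c\not\sim c'$ contribute $O(Q^2\zeta)=O(\eta)$. For the remaining ordered pairs,
\[
\sum_{c\sim c'}\langle f_c,f_{c'}\rangle=\sum_{c\sim c'}\langle A^Ty_c,A^Ty_{c'}\rangle-\sum_c\Big\langle o_c,\sum_{c'\sim c}(A^Ty_{c'}+f_{c'})\Big\rangle .
\]
The last sum is $O(\eta)$ by \eqref{eq:ynorm} and \eqref{eq:few}.

For the first sum, let $\bar\pi_c=\pi_c\cup\{G_c\}$, which has at most $D+1$ elements. Then $c\sim c'$ exactly when $\bar\pi_c\cap\bar\pi_{c'}\ne\emptyset$. For a nonempty set $\mathcal I$ of blocks and groups, put $y_{\mathcal I}=\sum_{c:\,\mathcal I\subset\bar\pi_c}y_c$. Inclusion--exclusion gives
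\[
\sum_{c\sim c'}\langle A^Ty_c,A^Ty_{c'}\rangle=\sum_{\mathcal I}(-1)^{|\mathcal I|+1}\|A^Ty_{\mathcal I}\|^2,\qquad
\|y\|^2=\sum_{\mathcal I}(-1)^{|\mathcal I|+1}\|y_{\mathcal I}\|^2 .
\]
Each $y_{\mathcal I}$ is supported on at most $\rho m$ rows, and $\sum_{\mathcal I}\|y_{\mathcal I}\|^2\le2^{D+1}\|y\|^2$. By (a), the two alternating sums differ by $O(\eta)$. Therefore $\|f\|^2=\|y\|^2+O(\eta)$. With \eqref{eq:corr} and \eqref{eq:ynorm}, this gives
\[
\|\kappa_ju_{j+1}-f\|^2=\frac mp-\|y\|^2+O(\eta)=\frac mp\Phi+O(\eta).
\]
By the Cauchy--Schwarz inequality, (d) and \eqref{eq:few}, we have $\|P_{W'}f\|\le\eta\|y\|+C\eta\le C\eta$. Since $m/p\ge1/5$ and $|\kappa_j^2-m/p|\le\eta\le1/10$, inequality \eqref{eq:pointwise} follows.

\textit{Step 5: the delay.}
Outside the good event, the left side of \eqref{eq:pointwise} is at most one. Hence $\E\|P_{W'}u_{j+1}\|^2\le\E\Phi+C\eta$. If $w=0$, then every $V_c$ is trivial and $\Phi=0$.

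Let $w\ge1$. Choose, as a function of $\Theta_w$, a set $H$ of exactly $\lceil m/2\rceil$ rows that contains all rows read in window $w$. Draw a row uniformly from $H$. If it lies in a class $E_c$, take the hint $(c,E_c)$, the set of blocks $\pi_c$ and the subspace $V_c$. Otherwise take a special hint, no blocks and the zero subspace. The hint has at most $Q\,2^{2m/L_j}+1\le\exp(10p/L_j)$ values. By \eqref{eq:local} and \eqref{eq:small}, this is a randomized observer of level $(j,w)$.

Now draw the row uniformly from the complement of $H$ instead. Such a row is not read in window $w$, so $w(c)\le w-1$. By \eqref{eq:local}, the same construction is then an observer of level $(j,w-1)$. The set $E_c$ may depend on choices made in window $w$, but it is supplied by the hint.

Since $\Phi$ is an average over all $m$ rows,
\[
\E\Phi\le\frac{|H|}m\,e_j(w)+\Big(1-\frac{|H|}m\Big)e_j(w-1).
\]
Finally, $\big||H|/m-1/2\big|\le\eta$, and the lemma follows.
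\end{proof}

\subsection*{Main statements}

Theorem \ref{th:cone} follows by solving the recursion.

\begin{proof}[Proof of Theorem \ref{th:cone}]
We have $e_0(w)\le1\le2^w$ for $w\ge0$, and $e_j(-1)=0$. Since $\frac12\cdot2^w+\frac12\cdot2^{w-1}=\frac34\cdot2^w$, Lemma \ref{lm:recursion} gives by induction
\[
e_j(w)\le2^w(3/4)^j+Cj\eta .
\]
The last state of the method is part of $\Theta_w$. So $W=\Span\{\hat z\}$, with a constant hint and $\pi=\emptyset$, is an observer of level $(j,w)$. It remains to average over the seed of the method.
\end{proof}

The remaining lower bounds share one choice of parameters. Let $N\ge100$, and suppose that the method makes at most $mN/100$ evaluations. Put $k=\lceil N\rceil$, $w=\lceil N/25\rceil$ and $j_0=\lfloor N/6\rfloor$. Since $\frac16\ln\frac43-\frac1{25}\ln2>\frac1{50}$, Theorem \ref{th:cone} gives
\begin{equation}\label{eq:common}
\E\Delta_j\le3e^{-N/50}(3/4)^{j-j_0}+Ck\eta,\qquad j_0\le j\le k .
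\end{equation}
Because $u_j\perp U_j$, we also have
\begin{equation}\label{eq:coord}
|\langle\hat z,u_j\rangle|=\sqrt{\Delta_j}\,\dist(\hat z,U_j).
\end{equation}
In each proof below, $n\ge1/\delta\ge\exp(CN^5)$. So the errors in Lemma \ref{lm:krylov} are at most $e^{-10N}\le\epsilon^{10}$. That lemma and the bounds used from \eqref{eq:sv} fail with total probability at most $1/100$.

\begin{proof}[Proof of Theorem \ref{th:step}]
Take $\hat z=(1,\hat x)$, and let $\mathcal J$ consist of the integers $j$ with $j_0\le j<j_0+K$. They do not exceed $k$, because $K\le N/2$. Take $\eta=1/(Ck^2)$, which is allowed by the value of $\delta$. For large constants, \eqref{eq:common} gives $\E\sum_{j\in\mathcal J}\Delta_j\le10^{-4}$. So with probability at least $0.98$, the conclusions of Lemma \ref{lm:krylov} hold and $\sum_{j\in\mathcal J}\Delta_j\le1/100$.

Let $\tau=\dist(z^*,U_{j_0})$, so that $\tau^2=1+\|x^*\|^2-\sum_{j<j_0}\xi_j^2$. Since $2/K\le\ln(1/q)\le3/K$, we have $q^{j_0}\ge\sqrt\epsilon$ and $q^{2K}\le e^{-4}$. By Lemma \ref{lm:krylov}, $\tau^2$ equals $q^{2j_0}/(1-q^2)$ up to a relative error of at most $1/100$. The same lemma gives
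\[
\tau\ge0.9\sqrt\epsilon\,\|x^*\|,\qquad\Big(\sum_{j\in\mathcal J}\xi_j^2\Big)^{1/2}\ge0.9\,\tau .
\]
Let $r=\|\hat x-x^*\|$. For $j\in\mathcal J$ we have $\dist(\hat z,U_j)\le\tau+r$. Project $z^*-\hat z$ onto the span of the vectors $u_j$ with $j\in\mathcal J$. By \eqref{eq:coord},
\[
r\ge0.9\,\tau-0.1\,(\tau+r).
\]
Thus $r\ge\tau/2\ge0.45\sqrt\epsilon\,\|x^*\|>\epsilon\|x^*\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:square}]
Take $N=3\ln(1/\epsilon)$, $\hat z=\hat x$, $j=j_0$ and $\eta=1/(Ck)$. By \eqref{eq:common}, $\E\Delta_j\le1/100$. So with probability at least $0.97$, we have $\Delta_j<1/2$, $\|A\|\le2.1$ and the conclusion of Lemma \ref{lm:krylov}.

Put $x'=\sum_{i\le j}4^{-i}u_i$. Then
\[
F(x')=-4^{-j-1}u_{j+1}+\sum_{i\le j}4^{-i-1}(u_{i+1}-Au_i),
\]
so $\|F(x')\|\le4^{-j-1}+n^{-1/4}$. Also $\|(I-A/4)^{-1}\|\le2.2$, $\|F(0)\|=1$ and $4^j\epsilon\le\epsilon^{0.3}$. If $\|F(\hat x)\|\le\epsilon$ and $\epsilon$ is small, then
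\[
\|\hat x-x'\|\le2.2\big(\epsilon+4^{-j-1}+n^{-1/4}\big)\le0.7\cdot4^{-j}.
\]
This gives $\dist(u_j,U_j+\hat x)\le0.7$. Hence $\Delta_j>1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:superlinear}]
The method is $n^{-\gamma}$-small. Apply Theorem \ref{th:square} with $\epsilon$ defined by $C\ln^5(1/\epsilon)=\gamma\ln n$. For large $n$ we have $1/n\le\epsilon\le1/C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:residual}]
Take $N=K\ln(1/\epsilon)$, $\hat z=(1,\hat x)$, $j=j_0$ and $\eta=\epsilon^4/(Ck)$. This is allowed by the value of $\delta$, because $k\le1/\epsilon$. Since $K\ge200$, inequality \eqref{eq:common} gives $\E\Delta_j\le4\epsilon^4$.

With probability at least $0.99$, Lemma \ref{lm:krylov} gives $|\xi_j|\ge0.9\sqrt\epsilon$, and \eqref{eq:sv} gives $\|J^+\|\,\|a\|\le2K$. Suppose that these bounds hold and that $\hat x$ meets the accuracy condition. Write
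\[
\hat x-x^*=J^+F(\hat x)+x'',\qquad x''\in\ker J .
\]
The vector $(0,x'')$ is orthogonal to $u_0$ and lies in $\ker A$, so it is orthogonal to every Krylov vector. Therefore
\[
|\langle\hat z,u_j\rangle|\ge|\xi_j|-2K\epsilon\ge\sqrt\epsilon/2 .
\]
As $\|\hat z\|^2\le2/\epsilon^2$, identity \eqref{eq:coord} gives $\Delta_j\ge\epsilon^3/8$. By Markov's inequality, the probability of success is at most $0.01+32\epsilon\le1/10$.
\end{proof}

The upper bound is the classical one. Only the precision of the stored numbers needs to be checked.

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $J=F'(x)$. By \eqref{eq:sv}, with probability tending to one all $\min\{m,n\}$ singular values of $J$ lie in $[1/(2K),4]$. Apply the Chebyshev iteration for the normal equations on this range \cite{GVL2013}, starting from $x_0=x_{-1}=0$:
\[
x_{t+1}=x_t-s_tJ^TF(x_t)+s'_t(x_t-x_{t-1}).
\]
Its coefficients are bounded by an absolute constant, and it stays in the row space of $J$. With $x^*=-J^+F(0)$,
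\[
\|x_t-x^*\|\le2e^{-t/(4K)}\|x^*\|,\qquad\|J(x_t-x^*)\|\le2e^{-t/(4K)}\|Jx^*\| .
\]
So $t=O(N)$ passes give relative accuracy $\epsilon/2$ in the argument, and also in the residual if the system is consistent. With probability tending to one, $\|F(0)\|\in[1/3,3]$ and $\|x^*\|\in[1/3,K]$. In particular, the norm condition of Theorem \ref{th:residual} holds.

The method stores three vectors. Round them to multiples of $2^{-\ell}$ after every evaluation. This changes $x_t$ by at most $C^tn^{3/2}2^{-\ell}$, and all stored entries are at most $C^tn$ in absolute value. Hence $O(N+\ln n)$ bits per entry suffice.
\end{proof}

\end{document}
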